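\documentclass[a4paper,11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\gconv}{\stackrel{\Gamma}{\longrightarrow}}

\title[Phase field approximation of anisotropic partitions]
{A short proof of the phase field approximation of the anisotropic perimeter of a partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Bogosel's theorem that a sum of anisotropic Modica--Mortola energies, under
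partition and volume constraints, $\Gamma$-converges to the total anisotropic perimeter of a partition.
The recovery sequence comes from an explicit formula and an average over its parameters.
No polyhedral approximation of the partition and no description of its junctions are needed.
\end{abstract}

\maketitle

\section{Introduction}

Let $D\subset\R^N$ be open and bounded, and attach a norm $\varphi(x,\cdot)$ to each point $x\in D$.
A smooth set $\Omega$ with unit normal $\nu$ then has the anisotropic perimeter
\[
\Per_\varphi(\Omega,D)=\int_{D\cap\partial\Omega}\varphi(x,\nu)\,d\mathcal H^{N-1}.
\]
To compute partitions of $D$ into $n$ cells of given volumes and least total perimeter, one can replace
the cells by densities $u_1,\dots,u_n$ with sum $1$, and each perimeter by an energy of Modica--Mortola
type \cite{mm,modica}. Oudet \cite{oudet} introduced this method for the Euclidean norm. The
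$\Gamma$-convergence theorem which supports it for general $\varphi$ is due to Bogosel
\cite[Theorem 3.3]{bogosel}.

The difficulty is to find recovery sequences for the $n$ cells which add up to $1$. The proof in
\cite{bogosel} first reduces to polyhedral partitions with the same volumes, by a result of Baldo
\cite{baldo}. It then places a profile across each face, cuts out a neighborhood of the junctions,
fills it by a Lipschitz extension, and normalizes. The density of polyhedral partitions is a
substantial theorem in itself, to which the article \cite{bcg} is devoted. A reduction to regular
partitions is also used on surfaces \cite{bo}, and recent upper bounds for related energies still rest
on polyhedral density or on Baldo's construction \cite{afl,lt}.

The purpose of this article is to prove the theorem without constructing any regular partition. We
approximate the cells by Sobolev functions which overlap, so that at each point one of them equals $1$,
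and we put a transition layer at a random level of each function. We remove the overlaps by giving
priority to the phases, either in the order $1,\dots,n$ or in the reverse order. At a given point a
layer survives in at most one of the two orders, and there it is paid for twice, so on average nothing
is lost. Two layers meet at a given point with probability $O(\eps^2)$, and this disposes of the
junctions. From the theory of $BV$ functions we use only smooth approximation and the two theorems of
Reshetnyak, which \cite{bogosel} also uses. The one phase theorem is not assumed.

Several ingredients are borrowed. Cutting at a random level and assigning labels in an order or in its
reverse is the device of C\u{a}linescu, Karloff and Rabani \cite{ckr} for the multiway cut problem on
graphs. Independent levels appear in \cite{kksty}, and the removal of overlaps at no cost is a
counterpart of the uncrossing lemma \cite[Lemma 2.2]{ce}. Lellmann, Lenzen and Schn\"orr \cite{lls}
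brought randomized rounding to $BV$ functions. These schemes round arbitrary densities and lose a
constant factor. What we add is that near a partition lower semicontinuity removes the loss, and that
the rounding can be done directly on diffuse layers. The lower bound and the profile are classical
\cite{mm,modica}, and the volumes are corrected by a version of Almgren's volume-fixing variations
\cite[Theorem 29.14]{maggi}.

\section{Preliminaries}

\begin{deff}
Functionals $F_\eps$ on a metric space, with values in $[0,+\infty]$, $\Gamma$-converge to $F$ as
$\eps\to0$, written $F_\eps\gconv F$, if at each point $u$:
\begin{itemize}
\item[(LI)] $F(u)\le\liminf F_\eps(u_\eps)$ whenever $u_\eps\to u$;
\item[(LS)] $\limsup F_\eps(u_\eps)\le F(u)$ for some $u_\eps\to u$, called a recovery sequence.
\end{itemize}
\end{deff}

A sequence $v^k$ converges \emph{strictly} to $v$ in $BV(D)^p$ if $v^k\to v$ in $L^1$ and
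$|Dv^k|(D)\to|Dv|(D)$. We write $\int_D f(x,Dv)$ for $\int_D f\bigl(x,\frac{dDv}{d|Dv|}\bigr)\,d|Dv|$.
The following textbook facts are Theorems 3.9, 2.39 and 2.38 of \cite{afp}, respectively.

\begin{thm}\label{bv}
Let $D\subset\R^N$ be open and $v\in BV(D)^p$. Let $f:D\times\R^{p\times N}\to[0,\infty)$ be
continuous, and convex and positively $1$-homogeneous in its second variable, with $f(x,\xi)\le C|\xi|$.
\begin{itemize}
\item[(i)] Some sequence of smooth functions in $W^{1,1}(D)^p$ converges strictly to $v$.
\item[(ii)] If $v^k\to v$ strictly, then $\int_D f(x,Dv^k)\to\int_D f(x,Dv)$.
\item[(iii)] If $v^k\to v$ in $L^1$ and $\sup_k|Dv^k|(D)<\infty$, then
$\int_D f(x,Dv)\le\liminf\int_D f(x,Dv^k)$.
\end{itemize}
\end{thm}

We also use the chain rule in $H^1$ for piecewise $C^1$ Lipschitz functions, and the fact that the
gradient of an $H^1$ function vanishes almost everywhere on each of its level sets.

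\section{Main Results}\label{main}

We work in any dimension $N\ge1$, under the following assumptions.
\begin{itemize}
\item[(H1)] $D$ is a bounded open set with finitely many components, and $H^1(D)$ is dense in
$W^{1,1}(D)$. Every bounded open set with Lipschitz boundary qualifies.
\item[(H2)] $\varphi$ is continuous on $D\times\R^N$, each $\varphi(x,\cdot)$ is a norm, and
$m|\xi|\le\varphi(x,\xi)\le M|\xi|$ with $0<m\le M$.
\item[(H3)] $W:\R\to[0,\infty)$ is continuous, vanishes exactly at $0$ and $1$, and $W(1-s)=W(s)$.
\end{itemize}
In \cite{bogosel} the potential $W$ is moreover bounded and $\varphi$ is Lipschitz in $x$. We need
neither. On the other hand, we have spelled out what is tacit there. The continuity of $W$ is stated in
\cite[Theorems 2.5 and 2.6]{bogosel} and not repeated later. The function $\varphi(x,\cdot)$ is called a
norm, although evenness is not listed among its properties. No condition on $\partial D$ is stated, but
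Baldo's result, on which the proof relies, concerns Lipschitz domains. Section \ref{examples} shows
that the theorem is false without evenness, and false for arbitrary bounded domains.

Set $c=2\int_0^1\sqrt{W(s)}\,ds$ and
\[
e_\eps(v)=\eps\,\varphi(x,\nabla v)^2+\frac1\eps W(v)\quad(v\in H^1(D)),\qquad
J(v)=\int_D\varphi(x,Dv)\quad(v\in BV(D)),
\]
with $J=+\infty$ on $L^1(D)\setminus BV(D)$. Thus $J(v)=\int_D\varphi(x,\nabla v)$ for $v\in H^1(D)$. For
$v\in BV(D;\{0,1\})$, with jump set $S(v)$, we get the anisotropic perimeter
$J(v)=\int_{S(v)}\varphi(x,\nu_v)\,d\mathcal H^{N-1}$. Since $J(v)\ge m|Dv|(D)$, Theorem \ref{bv}(iii)
shows that $J$ is lower semicontinuous on $L^1(D)$. Note also that $e_\eps(1-v)=e_\eps(v)$.

We begin with the usual lower bound for one phase.

\begin{prop}\label{single}
Let $v_\eps\in H^1(D)$ converge to $v$ in $L^1(D)$, with $\ell=\liminf\int_D e_\eps(v_\eps)<\infty$. Then
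$v\in BV(D;\{0,1\})$ and $cJ(v)\le\ell$.
\end{prop}

\begin{proof}
Along a subsequence, $v_\eps\to v$ a.e.\ and $\int_D W(v_\eps)\to0$, so $v\in\{0,1\}$ a.e.\ by Fatou's
lemma. The function $\phi(s)=2\int_0^s\sqrt W\,1_{[0,1]}$ is $C^1$ and Lipschitz, so
$\phi(v_\eps)\to\phi(v)=cv$ in $L^1(D)$. Moreover
\begin{equation}\label{young}
e_\eps(v_\eps)\ge2\sqrt{W(v_\eps)}\,\varphi(x,\nabla v_\eps)\ge\varphi\bigl(x,\nabla(\phi(v_\eps))\bigr).
\end{equation}
Integrate and use the lower semicontinuity of $J$.
\end{proof}

For $\bo u=(u_1,\dots,u_n)$ we put $e_\eps(\bo u)=\sum_i e_\eps(u_i)$ and
$\|\bo u\|=\sum_i\|u_i\|_{L^1(D)}$. Fix volumes $\alpha_i\ge0$ with $\sum_i\alpha_i=|D|$, for instance
$\alpha_i=|D|/n$, and let
\[
Y=\Bigl\{\bo u\in L^1(D)^n:\ \sum_i u_i=1\Bigr\},\qquad
X=\Bigl\{\bo u\in Y:\ \int_D u_i=\alpha_i\text{ for all }i\Bigr\}.
\]

\begin{thm}\label{partitions}
Assume \textup{(H1)--(H3)} and define
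\[
F_\eps(\bo u)=\int_D e_\eps(\bo u)\ \text{ on } X\cap H^1(D)^n,\qquad
F(\bo u)=c\sum_{i=1}^n J(u_i)\ \text{ on } X\cap BV(D;\{0,1\})^n,
\]
both functionals being $+\infty$ elsewhere. Then $F_\eps\gconv F$ in $L^1(D)^n$.
\end{thm}

\begin{proof}
Since $X$ is closed, (LI) follows by applying Proposition \ref{single} to each phase.

For (LS), fix $\bo u$ with $F(\bo u)<\infty$. We may treat each component of $D$ separately, with the
volumes that $\bo u$ has there, and omit the phases absent from it. If only one phase remains, we take
$\bo u_\eps=\bo u$. So assume that $D$ is connected, that $n\ge2$, and that every $\alpha_i$ is positive.
Fix $\eta>0$.

\medskip
\noindent\emph{Step 1. Overlapping phases.} We claim that there is $\bo v\in H^1(D;[0,1])^n$ with
\begin{equation}\label{cover}
\max_i v_i=1\ \text{ a.e.},\qquad\|\bo v-\bo u\|\le\eta,\qquad J(v_i)\le J(u_i)+\eta\ \text{ for all }i.
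\end{equation}
By Theorem \ref{bv}(i) and (H1), $(u_1,\dots,u_{n-1})$ is the strict limit of $H^1$ functions
$(z_1^k,\dots,z_{n-1}^k)$. Put $z_n^k=1-\sum_{i<n}z_i^k$. Theorem \ref{bv}(ii) gives $J(z_i^k)\to J(u_i)$
for every $i\le n$. Define $T$ and $R$ by
\[
T(s)=\min\{\max\{ns,0\},1\},\qquad T(s)+(n-1)R(s)=ns.
\]
Both are Lipschitz and fix $0$ and $1$, so $T(z_i^k)$ and $R(z_i^k)$ tend to $u_i$ in $L^1(D)$. Both are
nondecreasing, so the chain rule gives
\[
J(T(z_i^k))+(n-1)J(R(z_i^k))=nJ(z_i^k)\longrightarrow nJ(u_i).
\]
As $\liminf J(R(z_i^k))\ge J(u_i)$, we get $\limsup J(T(z_i^k))\le J(u_i)$. Finally
$\max_i z_i^k\ge1/n$, so $v_i=T(z_i^k)$ satisfies \eqref{cover} for large $k$.

\medskip
\noindent\emph{Step 2. Layers at random levels.} Let $L=\int_0^1(\sqrt W+\eta)^{-1}$. Let $q$ be the
Lipschitz function which equals $0$ on $(-\infty,-L]$, equals $1$ on $[0,\infty)$, and solves
$q'=\sqrt{W(q)}+\eta$ in between. With $q'=0$ outside $(-L,0)$, we have
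\[
W(q)\le(q')^2,\qquad\int_\R(q')^2=\int_0^1(\sqrt W+\eta)=\frac c2+\eta.
\]
The best width for the $i$th layer is proportional to $f_i=\varphi(x,\nabla v_i)\in L^2(D)$, which we
need to regularize. Take $a_i=\eta+b_i$, where $0\le b_i\in C_c^\infty(D)$ and
$\|b_i-f_i\|_{L^2}\le\eta$. Then
\begin{equation}\label{width}
\int_D\Bigl(\frac{f_i^2}{a_i}+a_i\Bigr)=2J(v_i)+\int_D\frac{(f_i-a_i)^2}{a_i}\le2J(v_i)+2\eta(1+|D|).
\end{equation}

For $t=(t_1,\dots,t_n)\in(0,1)^n$ define $\bo w\in H^1(D;[0,1])^n$, depending on $\eps$ and $t$, by
\[
w_i=q(s_i),\qquad s_i=\frac{v_i-t_i}{\eps a_i}.
\]
Where $v_i=1$ we have $w_i=1$, so $\max_i w_i=1$ a.e. By the chain rule,
\begin{equation}\label{grad}
\nabla w_i=\frac{q'(s_i)}{\eps a_i}(\nabla v_i-\eps s_i\nabla a_i),\qquad
e_\eps(w_i)\le\frac{q'(s_i)^2}{\eps a_i}
\Bigl(\frac{\varphi(x,\nabla v_i-\eps s_i\nabla a_i)^2}{a_i}+a_i\Bigr).
\end{equation}
Let $\E$ denote the average over $t\in(0,1)^n$. For fixed $x$, changing the variable from $t_i$ to
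$s_i$ absorbs the factor $1/(\eps a_i)$. Hence, by Fubini's theorem,
\[
\E\int_D e_\eps(w_i)\le\int_D\int_{-L}^0q'(s)^2
\Bigl(\frac{\varphi(x,\nabla v_i-\eps s\nabla a_i)^2}{a_i}+a_i\Bigr)\,ds\,dx.
\]
Dominated convergence, \eqref{width} and \eqref{cover} now give
\begin{equation}\label{energy}
\limsup_{\eps\to0}\E\int_D e_\eps(\bo w)\le A_\eta:=(c+2\eta)\sum_i\bigl(J(u_i)+\eta(2+|D|)\bigr).
\end{equation}
Also $w_i\to1_{\{v_i\ge t_i\}}$ pointwise as $\eps\to0$, and $\E|1_{\{v_i\ge t_i\}}-u_i|=|v_i-u_i|$
because $u_i\in\{0,1\}$. Thus
\begin{equation}\label{dist}
\lim_{\eps\to0}\E\|\bo w-\bo u\|=\|\bo v-\bo u\|\le\eta.
\end{equation}

\medskip
\noindent\emph{Step 3. The sum constraint.} Define $\bo w^+,\bo w^-\in H^1(D;[0,1])^n$ by
\begin{equation}\label{orders}
w_i^+=w_i\prod_{j<i}(1-w_j),\qquad w_i^-=w_i\prod_{j>i}(1-w_j).
\end{equation}
The sums $\sum_i w_i^\pm$ telescope to $1-\prod_j(1-w_j)=1$, so $\bo w^\pm\in Y$. The expressions
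\eqref{orders} are $1$-Lipschitz in each variable on $[0,1]^n$, and they return $\bo u$ when applied to
$\bo u$. Therefore
\begin{equation}\label{lip}
\|\bo w^\pm-\bo u\|\le n\|\bo w-\bo u\|.
\end{equation}
Let $Z$ be the set of points where at least two of the $w_i$ lie in $(0,1)$. The key inequality is
\begin{equation}\label{key}
e_\eps(\bo w^+)+e_\eps(\bo w^-)\le2e_\eps(\bo w)\qquad\text{a.e.\ in }D\setminus Z.
\end{equation}
To check it at a point, we may treat every $w_j$ with value $0$ or $1$ as a constant, since its gradient
vanishes at almost every such point. If all the $w_j$ are of this kind, both sides are zero. Otherwise
exactly one of them, $w_k$, lies in $(0,1)$.
\begin{itemize}
\item If $w_j=1$ for some $j<k$, then $\bo w^+$ is a coordinate vector independent of $w_k$, and
$e_\eps(\bo w^+)=0$.
\item If not, let $j>k$ be the first index with $w_j=1$. The nonzero components of $\bo w^+$ are
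$w_k^+=w_k$ and $w_j^+=1-w_k$, so $e_\eps(\bo w^+)=2e_\eps(w_k)$.
\end{itemize}
The same holds for $\bo w^-$ with the order reversed. Since $w_j=1$ for some $j\ne k$, the first case
occurs for at least one of the two orders. This proves \eqref{key}.

Next we estimate the energy on $Z$, with constants $C$ independent of $\eps$, $t$ and $x$. We have
$0<w_i(x)<1$ only when $v_i(x)<t_i<v_i(x)+\eps La_i(x)$. So, for fixed $x$, the set of $t$ for which
$x\in Z$ has measure at most $C\eps^2$. By \eqref{grad}, \eqref{orders} and $|\eps s_i|\le1/\eta$, we have
$e_\eps(\bo w^\pm)\le C(1+|\nabla\bo v|^2)/\eps$ a.e.\ in $D$. Consequently
\begin{equation}\label{junction}
\E\int_Z e_\eps(\bo w^\pm)\le C\eps\int_D(1+|\nabla\bo v|^2)\longrightarrow0.
\end{equation}

For $\lambda>0$ consider the number
\[
\mu_\eps(\lambda)=\inf\Bigl\{\int_D e_\eps(\bo z)+\lambda\|\bo z-\bo u\|:\ \bo z\in Y\cap H^1(D)^n\Bigr\},
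\]
which does not depend on $\eta$. Test it with $\bo w^\pm$ and average over $t$ and over the two signs.
By \eqref{energy}--\eqref{junction}, $\limsup_\eps\mu_\eps(\lambda)\le A_\eta+\lambda n\eta$. Letting
$\eta\to0$ gives $\limsup_\eps\mu_\eps(\lambda)\le F(\bo u)$ for every $\lambda$. By a diagonal argument
there are $\lambda_\eps\to\infty$ and $\bo z_\eps\in Y\cap H^1(D)^n$ with
$\int_D e_\eps(\bo z_\eps)+\lambda_\eps\|\bo z_\eps-\bo u\|\le F(\bo u)+o(1)$. In particular,
\begin{equation}\label{free}
\bo z_\eps\to\bo u\ \text{ in }L^1(D)^n,\qquad\limsup_{\eps\to0}\int_D e_\eps(\bo z_\eps)\le F(\bo u).
\end{equation}

\medskip
\noindent\emph{Step 4. The volume constraints.} The linear map $\Lambda g=\int_D\bo u\,\di g$ sends
$C_c^\infty(D;\R^N)$ into $V=\{y\in\R^n:\sum_i y_i=0\}$. It is onto. Indeed, if $y\in V$ is orthogonal to
its range, then $y\cdot\bo u$ has zero distributional gradient and is constant in $D$. Every phase is
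present, so the $y_i$ are all equal and $y=0$. Fix a subspace $G$ of dimension $n-1$ on which $\Lambda$
is an isomorphism onto $V$.

For small $g\in G$ the map $\id+g$ is a diffeomorphism of $D$ onto itself. For $\bo z\in Y$, the volume
error of $\bo z\circ(\id+g)^{-1}\in Y$ is
\[
\Psi(\bo z,g)=\int_D\bo z\det(I+\nabla g)-\int_D\bo u\ \in V.
\]
This map is continuous and affine in $\bo z$ and polynomial in $g$, with $\Psi(\bo u,0)=0$ and
$\partial_g\Psi(\bo u,0)=\Lambda|_G$. The implicit function theorem gives $g_\eps\to0$ in $G$ with
$\Psi(\bo z_\eps,g_\eps)=0$ for small $\eps$. Put $\Phi_\eps=\id+g_\eps$ and
$\bo u_\eps=\bo z_\eps\circ\Phi_\eps^{-1}\in X\cap H^1(D)^n$.

The maps $\Phi_\eps$ tend to the identity in $C^1$ and equal it outside a fixed compact subset of $D$.
Hence $\bo u_\eps\to\bo u$ in $L^1(D)^n$ and, by (H2),
\[
\varphi\bigl(\Phi_\eps(x),\nabla\Phi_\eps(x)^{-T}\xi\bigr)\le(1+o(1))\,\varphi(x,\xi),\qquad
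\det\nabla\Phi_\eps(x)=1+o(1),
\]
uniformly in $x$ and $\xi$. A change of variables yields
$F_\eps(\bo u_\eps)\le(1+o(1))\int_D e_\eps(\bo z_\eps)$, and (LS) follows from \eqref{free}.
\end{proof}

\section{Examples}\label{examples}

The proof is complete. This section only explains why the conditions made explicit in Section
\ref{main} cannot be omitted. In both examples $n=2$ and the volumes are equal.

\subsection{An anisotropy which is not even}
Let $D=(0,1)$ and $\varphi(\xi)=\max\{2\xi,-\xi\}$. The partition $\bo u$ into two half intervals has
$F(\bo u)=3c$. But
\[
F_\eps(v,1-v)=2\int_0^1\Bigl(\frac52\,\eps|v'|^2+\frac1\eps W(v)\Bigr)
\]
whenever the left side is finite. Proposition \ref{single} for the norm $\sqrt{5/2}\,|\xi|$ gives
$\liminf F_\eps(\bo u_\eps)\ge\sqrt{10}\,c>3c$ for all $\bo u_\eps\to\bo u$. So (LS) fails.

\subsection{An irregular domain}
We use a slit of positive length which is removable for $H^1$. Such sets are classical, see
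\cite{koskela}. Let $U\subset(-1,1)$ be the union, over $k\ge3$, of the open intervals of length $3^{-k}$
centered at the points of $2^{-k}\mathbb Z\cap(-1,1)$. Then $|U|\le16/9<2$. For every $s\in(-1,1)$ we
have $\int_U|s-r|^{-2}\,dr=\infty$, since this integral is at least $3^{-k}4^{k-1}$ for all $k\ge3$.
Consider the bounded domain
\[
D=Q\setminus\{(s,0):s\notin U\},\qquad Q=(-1,1)^2.
\]
If $v\in H^1(D)$, the difference $h$ of its upper and lower traces on the horizontal axis belongs to
$H^{1/2}(-1,1)$ and vanishes a.e.\ on $U$. Thus $\int_{-1}^1|h(s)|^2\int_U|s-r|^{-2}\,dr\,ds<\infty$, which
forces $h=0$. So $H^1(D)=H^1(Q)$.

Take $\varphi(x,\xi)=|\xi|$ and let $\bo u$ be the partition into the upper and lower halves. Then
$F(\bo u)=2c|U|<4c$, whereas Proposition \ref{single} on $Q$ gives $\liminf F_\eps(\bo u_\eps)\ge4c$ for
all $\bo u_\eps\to\bo u$. Again (LS) fails.

\begin{rem}
The density assumption in (H1) served only to obtain \eqref{cover}. On an arbitrary bounded domain, (LS)
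holds at a partition $\bo u$ with $F(\bo u)<\infty$ \emph{if and only if} \eqref{cover} can be achieved
for every $\eta>0$. Steps 2--4 prove sufficiency. Conversely, given a recovery sequence $\bo u_\eps$, put
$z_i^\eps=\phi(u_{\eps,i})/c$. Then $z_i^\eps\to u_i$ in $L^1(D)$, and $J(z_i^\eps)\to J(u_i)$ by
\eqref{young} and lower semicontinuity. Moreover $\max_i z_i^\eps\ge\delta:=\phi(1/n)/c>0$. The
truncation of Step 1, with $1/\delta$ in place of $n$, gives \eqref{cover}. So the construction applies
on every bounded domain on which the conclusion of Theorem \ref{partitions} is true.
\end{rem}

\begin{thebibliography}{99}

\bibitem{afl} R.~Alicandro, G.~Fusco and C.~Leone, Nonlocal-to-local variational limits of energies on
partitions, arXiv:2610.23389 (2026).

\bibitem{afp} L.~Ambrosio, N.~Fusco and D.~Pallara, \emph{Functions of Bounded Variation and Free
Discontinuity Problems}, Oxford University Press, 2000.

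\bibitem{baldo} S.~Baldo, Minimal interface criterion for phase transitions in mixtures of
Cahn--Hilliard fluids, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 67--90.

\bibitem{bogosel} B.~Bogosel, Numerical study of optimal partitioning problems in relation to an
anisotropic perimeter, arXiv:1609.01467 (2016).

\bibitem{bo} B.~Bogosel and \'E.~Oudet, Partitions of minimal length on manifolds, arXiv:1606.02873
(2016).

\bibitem{bcg} A.~Braides, S.~Conti and A.~Garroni, Density of polyhedral partitions, \emph{Calc. Var.
Partial Differential Equations} 56 (2017), article 28.

\bibitem{ckr} G.~C\u{a}linescu, H.~Karloff and Y.~Rabani, An improved approximation algorithm for
multiway cut, \emph{J. Comput. System Sci.} 60 (2000), 564--574.

\bibitem{ce} C.~Chekuri and A.~Ene, Approximation algorithms for submodular multiway partition,
arXiv:1105.2048 (2011).

\bibitem{kksty} D.~Karger, P.~Klein, C.~Stein, M.~Thorup and N.~Young, Rounding algorithms for a
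geometric embedding of minimum multiway cut, \emph{Math. Oper. Res.} 29 (2004), 436--461.

\bibitem{koskela} P.~Koskela, Removable sets for Sobolev spaces, \emph{Ark. Mat.} 37 (1999), 291--304.

\bibitem{lt} T.~Laux and K.~Takasao, Convergence of a vector-valued Allen--Cahn system to Brakke's
multiphase mean curvature flow, arXiv:2608.26842 (2026).

\bibitem{lls} J.~Lellmann, F.~Lenzen and C.~Schn\"orr, Optimality bounds for a variational relaxation of
the image partitioning problem, arXiv:1112.0974 (2011).

\bibitem{maggi} F.~Maggi, \emph{Sets of Finite Perimeter and Geometric Variational Problems}, Cambridge
University Press, 2012.

\bibitem{modica} L.~Modica, The gradient theory of phase transitions and the minimal interface
criterion, \emph{Arch. Rational Mech. Anal.} 98 (1987), 123--142.

\bibitem{mm} L.~Modica and S.~Mortola, Un esempio di $\Gamma^-$-convergenza, \emph{Boll. Un. Mat. Ital.
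B} (5) 14 (1977), 285--299.

\bibitem{oudet} \'E.~Oudet, Approximation of partitions of least perimeter by $\Gamma$-convergence:
around Kelvin's conjecture, \emph{Exp. Math.} 20 (2011), 260--270.

\end{thebibliography}

\end{document}
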